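\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\GCP}{\mathrm{GCP}}
\newcommand{\GCR}{\mathrm{GCR}}
\newcommand{\hq}{\widehat q}

\title{A Short Finite-Sample Proof of Contamination Control\\
for Joint Benchmark Decontamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several language models can be compared fairly only on test items that none of them was trained on. Joint Envelope Conformal Selection (JECS), due to Liu, Zeng and Wei, selects such items, and their main theorem bounds its global contamination rate (GCR) by a target level $\alpha$ as the number of candidates grows. Their proof passes through a population envelope, the consistency of a density estimator, and a cited limit theorem for Storey's procedure. In this work, we give a short, self-contained proof that takes no limits. The normalizations in JECS cancel and leave a counting rule. Given the right tail of the data, the error of this rule is bounded in terms of a single ratio, and that ratio has mean at most one. The argument shows that the same procedure has $\GCR\le\alpha$ at \emph{every} sample size, and it needs neither the distinguishability assumption nor the smoothness and rate conditions of the original theorem.
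\end{abstract}

\section{Introduction}
\label{sec:intro}

A benchmark score says little about a large language model (LLM) that saw the test items during training~\citep{sainz2023}. Detection scores supply evidence of such exposure for one model at a time~\citep{shi2024}. An auditor who compares several models must turn this evidence into one common test set, in which few items are known to any of the models.

\citet{liu2026} posed this problem and introduced Joint Envelope Conformal Selection (\textbf{JECS}) to solve it. The method gives each item the largest of its per-model conformal $p$-values, recalibrates these maxima through an envelope fitted to their right tail, and runs an adaptive Benjamini--Hochberg (BH) procedure~\citep{bh1995}. Their main result, Theorem~3, states that the global contamination rate satisfies $\limsup_{n\to\infty}\GCR\le\alpha$. To prove it, they show that the envelope and the estimated null proportion each converge to a conservative limit, and then appeal to an asymptotic theorem of \citet{storey2004}.

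In this paper, we observe that the two estimates need not be studied separately. JECS uses only their product, which has an elementary form: the items below a threshold $\lambda$ share one estimated count of errors, and every selected item above $\lambda$ is counted as one further error. The contamination rate of this rule can be bounded directly.

Our contributions are the following:
\begin{enumerate}
\item We give a short proof of the main theorem of \citet{liu2026}. It uses none of their lemmas and no theorem on multiple testing. The only distributional facts it needs are the mean of a uniform order statistic and the binomial formula.
\item The same proof gives a stronger statement. The bound $\GCR\le\alpha$ holds for every sample size and every neighborhood size, whatever the distribution of the pure items.
\end{enumerate}

\section{Preliminary}
\label{sec:prelim}

\paragraph{Setup.}
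Each of $n$ candidate items is either \emph{contaminated}, meaning that some audited model was trained on it, or \emph{pure}. Let $H_{0,i}$ be the event that item $i$ is contaminated. The item carries a statistic $p_i\in(0,1]$, the maximum of its per-model conformal $p$-values, written $p_i^*$ by \citet{liu2026}. Only the distribution of $p_i$ matters below. Let $\pi_0$ be the probability of contamination, let $F_0$ and $F_1$ be the cumulative distribution functions (CDFs) of $p_i$ for contaminated and pure items, and let $F=\pi_0F_0+(1-\pi_0)F_1$. The global contamination proportion and rate of a selected set $\cS$ are
\[
\GCP(\cS)=\frac{\sum_{i=1}^n\ind\{H_{0,i},\ i\in\cS\}}{1\vee|\cS|},
\qquad
\GCR(\cS)=\E[\GCP(\cS)].
\]

\paragraph{The JECS procedure.}
Fix $\alpha,\lambda\in(0,1)$. Call item $i$ \emph{left} if $p_i\le\lambda$ and \emph{right} otherwise. Let $m_L$ and $m_R$ be the numbers of left and right items, and let $Y_{(1)}\le\dots\le Y_{(m_R)}$ be the sorted right values. The neighborhood size $k$ is a positive integer, which may be any function of $n$ and $m_R$. JECS computes
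\[
\widehat g=\frac{k}{m_R(Y_{(k)}-\lambda)},\qquad
\widehat G(x)=\frac{\#\{j:\lambda<p_j\le x\}}{m_R},\qquad
\widehat a=\frac{\lambda\widehat g}{1+\lambda\widehat g},\qquad
\widehat\pi_0=\frac{m_R}{n(1-\widehat a)},
\]
and passes each $p_i$ through the fitted envelope:
\begin{equation}
\label{eq:envelope}
\widetilde p_i=\widehat F_{\mathrm{fit}}(p_i)=
\begin{cases}
\widehat a\,p_i/\lambda, & p_i\le\lambda,\\
\widehat a+(1-\widehat a)\,\widehat G(p_i), & p_i>\lambda.
\end{cases}
\end{equation}
With $\widetilde p_{(1)}\le\dots\le\widetilde p_{(n)}$ and $\max\emptyset=0$, its output is
\begin{equation}
\label{eq:jecs}
\cS=\Big\{i:\widetilde p_i\le\frac{\alpha R}{n\widehat\pi_0}\Big\},
\qquad
R=\max\Big\{r\in\{1,\dots,n\}:\widetilde p_{(r)}\le\frac{\alpha r}{n\widehat\pi_0}\Big\}.
\end{equation}
If $m_R<k$, these formulas are undefined and we set $\cS=\emptyset$.

\section{Finite-Sample Contamination Control}
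\label{sec:main}

\subsection{Problem formulation}
\label{sec:problem}

We work throughout under two of the hypotheses of \citet{liu2026}.

\begin{assumption}[Sampling from the mixture]
\label{asmp:iid}
The items, that is, the pairs $(p_i,\ind\{H_{0,i}\})$, are i.i.d.
\end{assumption}

\begin{assumption}[Convex null CDF]
\label{asmp:convex}
$F_0$ is convex on $[0,1]$.
\end{assumption}

The first is the sampling model of their Proposition~7 and Appendix~B.3, where the full sample is i.i.d.\ from $F$ and its contaminated part is i.i.d.\ from $F_0$. The second is their Assumption~4. Their Theorem~3 asserts that
\begin{equation}
\label{eq:target}
\limsup_{n\to\infty}\GCR(\cS)\le\alpha
\end{equation}
when three further conditions hold:
\begin{enumerate}
\item[(i)] given $p_i>\lambda$, the value $p_i$ is stochastically smaller for pure items than for contaminated ones;
\item[(ii)] $F(\lambda)<1$, and $F$ has a density that is continuous just to the right of $\lambda$ and positive at $\lambda^+$;
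\item[(iii)] $k\to\infty$, and $k/m_R\to0$ in probability.
\end{enumerate}
Our goal is to prove \eqref{eq:target}, and we will not need (i)--(iii). Under (iii) the event $\{m_R<k\}$ has vanishing probability, so our convention on that event has no effect on \eqref{eq:target}.

\subsection{JECS as a counting rule}

The rule \eqref{eq:jecs} depends on the data only through the scores $s_i=n\widehat\pi_0\,\widetilde p_i$, which can be written explicitly.

\begin{lemma}[Cancellation]
\label{lem:cancel}
Suppose $m_R\ge k$, and put $B=k\lambda/(Y_{(k)}-\lambda)$. Then
\[
s_i=
\begin{cases}
B\,p_i/\lambda, & p_i\le\lambda,\\
B+\#\{j:\lambda<p_j\le p_i\}, & p_i>\lambda.
\end{cases}
\]
Moreover, $R=\max\{r:s_{(r)}\le\alpha r\}$, $\cS=\{i:s_i\le\alpha R\}$, and $|\cS|=R$.
\end{lemma}

\begin{proof}
We have $n\widehat\pi_0(1-\widehat a)=m_R$ and $n\widehat\pi_0\widehat a=m_R\lambda\widehat g=B$. Now multiply \eqref{eq:envelope} and \eqref{eq:jecs} by $n\widehat\pi_0$. Finally, the $R$ smallest scores are at most $\alpha R$, while $s_{(r)}>\alpha r>\alpha R$ for $r>R$.
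\end{proof}

The $m_L$ left scores are therefore at most $B$, and the sorted right scores satisfy
\begin{equation}
\label{eq:right-scores}
s_{(r)}\ge B+r-m_L\qquad\text{for }r>m_L.
\end{equation}
In effect, JECS takes $B$ as its estimate of the number of contaminated left items, and it treats every selected right item as contaminated. This is why no condition on $F_1$ is needed.

\subsection{Reduction to a single ratio}

If $m_L=0$, then \eqref{eq:right-scores} gives $\cS=\emptyset$, and the same holds by convention if $m_R=0$. Thus $\GCR(\cS)=0$ when $F(\lambda)\in\{0,1\}$, and from now on we take $0<F(\lambda)<1$. The contamination probability of a left item and its estimate are
\[
q=\Pp(H_{0,i}\mid p_i\le\lambda),\qquad \hq=\frac{B}{m_L}.
\]
When $m_L=0$ or $m_R<k$, we set $\hq=\infty$ and $q/\hq=0$. Let $\cT=\sigma(p_1\vee\lambda,\dots,p_n\vee\lambda)$ be the information in the right tail. We first state the two properties on which the guarantee rests.

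\begin{proposition}[Conditional bound]
\label{prop:conditional}
Under Assumptions~\ref{asmp:iid} and~\ref{asmp:convex},
\[
\E[\GCP(\cS)\mid\cT]\le\alpha+w(\hq)\Big(\frac{q}{\hq}-1\Big),
\qquad\text{where}\quad
w(b)=
\begin{cases}
\dfrac{(1-\alpha)\,b}{1-b}, & 0\le b\le\alpha,\\[0.7em]
\alpha, & \alpha<b\le\infty.
\end{cases}
\]
\end{proposition}

\begin{proposition}[Mean of the ratio]
\label{prop:ratio}
Under Assumptions~\ref{asmp:iid} and~\ref{asmp:convex}, $\E[q/\hq]\le1$.
\end{proposition}

By Proposition~\ref{prop:conditional}, the conditional error can exceed $\alpha$ only when $\hq$ underestimates $q$. Since $w$ is nondecreasing, underestimates weigh no more than overestimates, and Proposition~\ref{prop:ratio} shows that the overestimates compensate on average. This gives the main result.

\begin{theorem}[Finite-sample GCR control]
\label{thm:main}
Under Assumptions~\ref{asmp:iid} and~\ref{asmp:convex}, for all $n\ge1$, all $\alpha,\lambda\in(0,1)$ and every neighborhood size $k=k(n,m_R)$, the output of JECS satisfies
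\[
\GCR(\cS)\le\alpha.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs of both propositions and of the theorem.

\section{Comparison with the original proof}
\label{sec:comparison}

\paragraph{Each limiting argument is replaced by a finite calculation.}
Table~\ref{tab:comparison} lists what the two proofs use. The population envelope, the consistency of $\widehat g$, the convergence of empirical CDFs and the cited limit theorem all drop out.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{liu2026}.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.13\linewidth}p{0.42\linewidth}p{0.34\linewidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Envelope & Comparison of boundary densities, and domination of $F_0$ on both branches (Lemma~8, Proposition~2) & Two algebraic identities\\
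\addlinespace
Estimation & Consistency of $\widehat g$, Glivenko--Cantelli for $\widehat G$ (Proposition~7), and the limit of $\widehat\pi_0$ & One order-statistic mean and one binomial sum\\
\addlinespace
Selection & Convergence of two empirical CDFs, and a cited limit theorem (Lemma~9) & One leave-one-out bound and one count, joined by the weight $w$\\
\midrule
Hypotheses & I.i.d.\ items, convexity, and (i)--(iii) & I.i.d.\ items and convexity\\
Conclusion & $\limsup_n\GCR\le\alpha$ & $\GCR\le\alpha$ for every $n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Small selected sets need no extra argument.}
Convergence of empirical CDFs does not control the error when only a few items are selected. Indeed, Lemma~9 of \citet{liu2026}, which restates the cited limit theorem, needs an additional hypothesis. As worded, it asks only for valid $p$-values, empirical CDFs with continuous limits, and a conservative $\widehat\pi_0$.

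A construction in the style of \citet{hommel1983} shows that these conditions are not enough. Let $\alpha\le2/3$, $n\ge2$ and $\widehat\pi_0=1$, and let all items be null, with i.i.d.\ values uniform on $(\alpha,1)$. With probability $\alpha$, overwrite one uniformly chosen value by $\alpha/n$. With probability $\alpha/2$, instead overwrite a uniformly chosen pair by $2\alpha/n$. Each value has mass $\alpha/n$ at each of these two points, so it is a valid $p$-value, and the empirical CDF converges uniformly to a continuous limit. Yet BH makes a false selection with probability $3\alpha/2$.

This example concerns only the restated lemma and plays no part in our proof, which uses independence directly and covers selected sets of every size.

\section{Related Work}
\label{sec:related}

\paragraph{Joint benchmark decontamination.}
The problem, the GCR criterion, the JECS procedure and the convexity assumption are all due to \citet{liu2026}. Theirs is the only earlier proof of \eqref{eq:target} that we know of, and we know of no earlier finite-sample guarantee for JECS.

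\paragraph{Finite-sample adaptive testing.}
The tools we use are classical. Setting one $p$-value to zero is the standard leave-one-out device for BH-type procedures~\citep{ferreira2006,bky2006,blanchard2009}. The binomial sum behind Proposition~\ref{prop:ratio} appears in \citet{storey2004} and \citet{bky2006}, and the latter also use uniform order statistics to analyze a quantile estimator of $\pi_0$. Monotonicity of $F_0(x)/x$ is the uniform conservativeness exploited by \citet{zhao2019} and \citet{tian2019}. Our last step is the usual argument for Chebyshev's association inequality.

The closest earlier argument is that of \citet[Theorem~1]{heesen2016}. They condition on the $p$-values above $\lambda$ and recognize a BH procedure on the rest, for uniform nulls and a threshold capped at $\lambda$. Case~1 in the proof of Proposition~\ref{prop:conditional} follows their idea. The general bound of \citet[Theorem~3.1]{gao2026} requires either such a cap or an estimator that is nondecreasing in each $p$-value. JECS has neither property, since it can select right items and $B$ decreases as $Y_{(k)}$ grows. What we add is the cancellation in Lemma~\ref{lem:cancel}, the count that handles selections beyond $\lambda$, and the monotone weight that combines the two cases.

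\section{Conclusion}

We have given a short, elementary proof that JECS controls the global contamination rate. Once the envelope is multiplied by the estimated null proportion, the procedure becomes a counting rule whose error is governed by the ratio $q/\hq$. The resulting bound holds at every sample size and under fewer hypotheses than the original theorem.

\paragraph{Limitations.}
Like the original theorem, Theorem~\ref{thm:main} concerns a fixed $\lambda$, so it does not cover the data-driven threshold used in the experiments of \citet{liu2026}. It also inherits their sampling model. Conformal $p$-values computed from one finite calibration set are discrete and dependent, and for them Assumptions~\ref{asmp:iid} and~\ref{asmp:convex} are idealizations.

\appendix

\section{Table of Notations}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
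\midrule
$H_{0,i}$, $p_i$ & Event that item $i$ is contaminated, and its max-$p$ statistic.\\
$F_0$, $F$ & Null CDF and marginal CDF of $p_i$.\\
$m_L$, $m_R$ & Numbers of left items ($p_i\le\lambda$) and right items ($p_i>\lambda$).\\
$Y_{(k)}$, $B$ & The $k$-th smallest right value, and $B=k\lambda/(Y_{(k)}-\lambda)$.\\
$s_i$, $R$ & Score of item $i$ in Lemma~\ref{lem:cancel}, and number of selected items.\\
$q$, $\hq$ & $\Pp(H_{0,i}\mid p_i\le\lambda)$, and its estimate $B/m_L$.\\
$\cT$ & Right-tail information $\sigma(p_1\vee\lambda,\dots,p_n\vee\lambda)$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical analysis}
\label{app:proofs}

\subsection{Two consequences of convexity}

Write $u=F(\lambda)$, so that $\pi_0F_0(\lambda)=qu$. Since $F_0$ is convex and $F_0(0)=0$, the ratio $F_0(x)/x$ is nondecreasing. Hence $\pi_0F_0(x)$ is at most $qu\,x/\lambda$ for $x\le\lambda$, and at least $qu\,x/\lambda$ for $\lambda\le x\le1$. The upper bound gives
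\begin{equation}
\label{eq:left}
\Pp(H_{0,i},\ p_i\le\lambda t\mid p_i\le\lambda)\le qt,\qquad t\ge0,
\end{equation}
the case $t>1$ being trivial. The lower bound gives
\begin{equation}
\label{eq:right}
G(y):=\Pp(p_i\le y\mid p_i>\lambda)
\ge\frac{\pi_0F_0(y)-\pi_0F_0(\lambda)}{1-u}
\ge\frac{qu}{1-u}\cdot\frac{y-\lambda}{\lambda},\qquad y\in[\lambda,1].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:conditional}}

\begin{proof}
Condition on $\cT$. This fixes which items are left, and also $B$, $\hq$ and all right scores. The left items remain independent, each with its original law conditioned on $p_i\le\lambda$. If $\hq=\infty$, both sides of the claim are zero. Otherwise there are two cases.

\emph{Case 1: $\hq>\alpha$, that is, $B>\alpha m_L$.}
By \eqref{eq:right-scores}, $s_{(r)}>\alpha r$ for all $r>m_L$, so only left items can be selected. For a left item $i$, let $R_i\ge1$ be the value that $R$ takes when $s_i$ is replaced by $0$. It is a function of the other left items, so it is independent of item $i$.

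If $i\in\cS$, then $R_i=R$. Indeed, $s_{(r)}\le\alpha r$ means $\#\{j:s_j\le\alpha r\}\ge r$, and lowering a score $s_i\le\alpha R$ does not change this count for any $r\ge R$. Since $s_i=Bp_i/\lambda$, applying \eqref{eq:left} given $R_i$ yields
\[
\E\Big[\frac{\ind\{H_{0,i},\ i\in\cS\}}{1\vee R}\,\Big|\,\cT\Big]
\le\E\Big[\frac{\ind\{H_{0,i},\ p_i\le\lambda\alpha R_i/B\}}{R_i}\,\Big|\,\cT\Big]
\le\frac{\alpha q}{B}.
\]
Summing over the $m_L$ left items gives $\E[\GCP(\cS)\mid\cT]\le\alpha q/\hq=\alpha+w(\hq)(q/\hq-1)$.

\emph{Case 2: $\hq\le\alpha$, that is, $B\le\alpha m_L$.}
Now $s_{(m_L)}\le B\le\alpha m_L$, so $R\ge m_L$ and every left item is selected. We also have $B+R-m_L\le\alpha R$, by \eqref{eq:right-scores} if $R>m_L$ and by the case hypothesis if $R=m_L$. Thus $R\le m_L(1-\hq)/(1-\alpha)$. The expected number of pure left items is $m_L(1-q)$, and all of them are selected, so
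\[
\E[\GCP(\cS)\mid\cT]
\le1-\frac{(1-\alpha)(1-q)}{1-\hq}
=\alpha+(1-\alpha)\,\frac{q-\hq}{1-\hq}
=\alpha+w(\hq)\Big(\frac{q}{\hq}-1\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratio}}

\begin{proof}
Condition on $m_R$, which fixes $k$, and suppose $k\le m_R<n$, since otherwise $q/\hq=0$. The right values are i.i.d.\ with CDF $G$. We may therefore write $Y_{(k)}=\inf\{y:G(y)\ge U_{(k)}\}$, where $U_{(k)}$ is the $k$-th smallest of $m_R$ independent uniform variables on $(0,1)$ and has mean $k/(m_R+1)$. Every $y<Y_{(k)}$ has $G(y)<U_{(k)}$, so \eqref{eq:right} gives
\[
\frac{q}{\hq}
=\frac{q\,m_L}{k}\cdot\frac{Y_{(k)}-\lambda}{\lambda}
\le\frac{1-u}{u}\cdot\frac{m_L\,U_{(k)}}{k}.
\]
Now average over $U_{(k)}$, and then over $m_R\sim\mathrm{Binomial}(n,1-u)$. Since $\binom{n}{j}\frac{n-j}{j+1}=\binom{n}{j+1}$,
\[
\E\Big[\frac{q}{\hq}\Big]
\le\frac{1-u}{u}\,\E\Big[\frac{n-m_R}{m_R+1}\Big]
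=\sum_{j=0}^{n-1}\binom{n}{j+1}(1-u)^{j+1}u^{n-j-1}\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The weight $w$ is nonnegative and nondecreasing. The factor $q/\hq-1$ is positive when $\hq<q$ and negative when $\hq>q$. Replacing $w(\hq)$ by the constant $w(q)$ therefore cannot decrease the bound in Proposition~\ref{prop:conditional}. Taking expectations and using Proposition~\ref{prop:ratio}, we obtain
\[
\GCR(\cS)\le\alpha+w(q)\big(\E[q/\hq]-1\big)\le\alpha.\qedhere
\]
\end{proof}

\end{document}
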